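# A Short Pathwise Proof of the Switching ODE Limit for Sign-Regressor Adaptive Filters

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Yin, Hashemi, and Wang showed that a sign-regressor filter converges weakly to a Markov switched differential equation when its stepsize equals the transition rate of the finite-state Markov parameter being tracked. The signals are bounded, independent of the parameter, and subject to a mixing-type condition. This note gives a short, self-contained proof of that theorem. The discrete chains and their limit are built from the same exponential variables, and the iterates are compared with the limit path by one integration by parts and Gronwall's inequality. No truncation, tightness argument, or martingale problem is needed, and neither is the stability hypothesis. The same comparison gives the limits for slow and fast chains. When the averaged equation is stable, it also gives a mean square tracking bound of sharp order. The slow-chain limit and the mean square bound correct the original statements.

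**Key Words:** Sign-regressor algorithm, regime switching, averaging, coupling, tracking error.

## I. Introduction

This note concerns the tracking of a randomly jumping parameter by an adaptive filter. Given regressors $\varphi_n\in\mathbb R^r$, observations $y_n\in\mathbb R$, and a stepsize $\mu>0$, the sign-regressor algorithm is

$$
\varsigma_{n+1}=\varsigma_n+\mu\,\mathrm{Sgn}(\varphi_n)(y_n-\varphi_n'\varsigma_n), \tag{1}
$$

where $\mathrm{Sgn}$ takes the sign of each component. The true parameter is a Markov chain with transition matrix $I+\varepsilon Q$. The main theorem of Yin, Hashemi, and Wang [12, Theorem III.1] states that, for $\varepsilon=\mu$ and bounded mixing signals independent of the chain, the interpolated iterates converge weakly to the solution of a linear differential equation driven by a continuous-time Markov chain.

Weak convergence of constant-stepsize filters was studied in [1, 8]. Switching limits were obtained in [13, 14], and for the sign-error algorithm in [6]. The proofs of these switching limits use the weak convergence method. In [12], the iterates are truncated, tightness is verified, and a subsequence is extracted. Its limit is identified through a martingale problem by averaging over blocks, and uniqueness is used to remove the truncation. Convergence of the chain itself is quoted from the theory of two-time-scale Markov chains.

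We replace all of these steps by a direct comparison. Once the chains are placed on one probability space, the limit is a single path of bounded variation that does not depend on $\mu$. We write the error so that the fluctuations of the signals multiply this path, rather than the iterates. Integration by parts then reduces the theorem to the law of large numbers for the signals, and no bound on the iterates is ever required. The only inequalities quoted are those of Gronwall and Doob.

The ingredients are classical, and our contribution is to combine them for the switching limit. Partial summation followed by Gronwall's inequality is the basic device of first-order averaging; see Solo and Kong [11], and [10] for averaging of the sign-regressor algorithm. The derivation of an ODE limit from a law of large numbers appears in [1]. Emme and Hubert [3] prove a deterministic statement of this kind for matrix products, which corresponds to a constant parameter without noise. The martingale approximation is due to Gordin [5], and uniformization to Jensen [7]. Almost sure approximation of piecewise deterministic processes is studied in [9], and errors of order $\sqrt\mu$ for a fixed parameter in [2].

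Section II states the assumptions. Section 3.1 contains the entire proof of the main theorem. Sections 3.2, 3.3, and IV apply the same comparison to slow chains, fast chains, and mean square errors. Section V closes with remarks.

## II. Formulation

The observations are $y_n=\varphi_n'\alpha_n+e_n$, where $\alpha_n$ is the parameter and $e_n$ is the noise. The initial estimate $\varsigma_0$ is a fixed vector. We use the Euclidean norm for vectors and the Frobenius norm for matrices. With $A_n=\mathrm{Sgn}(\varphi_n)\varphi_n'$ and $b_n=\mathrm{Sgn}(\varphi_n)e_n$, algorithm (1) reads

$$
\varsigma_{n+1}=\varsigma_n+\mu\,[A_n(\alpha_n-\varsigma_n)+b_n]. \tag{2}
$$

Write $E_n$ for conditional expectation given $\mathcal F_n=\sigma\{\varphi_j,e_j,\alpha_j: j<n;\ \alpha_n\}$.

**(A1)** The parameter $\{\alpha_n\}$ is a Markov chain on $\mathcal M=\{a_1,\dots,a_{m_0}\}\subset\mathbb R^r$ with a fixed initial law $p_0$ and transition matrix $P^\varepsilon=I+\varepsilon Q$. Here $Q=(q_{ij})$ is the generator of a continuous-time chain.

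**(A2)** The signal sequence $\{(\varphi_n,e_n)\}$ is uniformly bounded and independent of the chain. There are a matrix $G\in\mathbb R^{r\times r}$ and a constant $K$ such that the $r\times(r+1)$ matrices $D_n=[\,A_n-G,\ b_n\,]$ satisfy

$$
\Big|\sum_{j=n}^{N-1}E_nD_j\Big|\le K\qquad\text{a.s. for all } 0\le n\le N. \tag{3}
$$

**Remark II.1** These conditions are implied by the hypotheses of [12, Theorem III.1].

(i) In [12] the bound is imposed on the series $U_n=\sum_{j\ge n}E_nD_j$. As usual, the series is understood so that it may be conditioned term by term (for instance, as an $L^1$ limit), and it is used that way in [12, (41)–(43)]. The sum in (3) then equals $U_n-E_nU_N$ and is bounded.

(ii) The additional averaging hypothesis [12, (5)] is redundant. It follows from (3), with the same $G$, on dividing by $N-n$.

(iii) We assume neither irreducibility of $Q$ nor stability of $G$ for the main theorem. The stability condition in [12] should be read as saying that $-G$ is Hurwitz. Indeed, each $A_n$ has nonnegative diagonal, so (3) forces $\operatorname{tr}G\ge0$.

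By independence, (3) is a property of the signals alone. Fix a constant $L$ bounding $|G|$ and all $|A_n|$ and $|D_n|$. Fix also $q>\max_i|q_{ii}|$. Then $R=I+Q/q$ is a transition matrix and

$$
P^\varepsilon=(1-q\varepsilon)I+q\varepsilon R. \tag{4}
$$

Throughout, $\mu<1$ and $q\varepsilon<1$. The letter $C$ denotes nonrandom constants that do not depend on $\mu$, $\varepsilon$, or the iteration index.

## III. Asymptotic Properties: Convergence

For any sequence $X_n$, let $X^\mu(t)=X_{\lfloor t/\mu\rfloor}$. Weak convergence refers to the Skorohod topology on $D([0,\infty):\mathbb R^r\times\mathcal M)$. Recall that $w^\mu\to w$ in this topology if there are increasing homeomorphisms $\lambda_\mu$ of $[0,\infty)$ such that $\lambda_\mu(t)-t$ and $w^\mu(t)-w(\lambda_\mu(t))$ tend to zero uniformly on bounded intervals [4, Section 3.5].

### 3.1. Switching ODE Limit: $\varepsilon=\mu$

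**Theorem III.1** *Assume (A1) and (A2), and let $\varepsilon=\mu\to0$. Then $(\varsigma^\mu(\cdot),\alpha^\mu(\cdot))$ converges weakly to $(\varsigma(\cdot),\alpha(\cdot))$, where $\alpha(\cdot)$ is the Markov chain with generator $Q$ and initial law $p_0$, and*

$$
\dot\varsigma(t)=G(\alpha(t)-\varsigma(t)),\qquad \varsigma(0)=\varsigma_0. \tag{5}
$$

*On a suitable probability space, the convergence is almost sure.*

The proof uses a deterministic comparison and a law of large numbers. For a given $T<\infty$, put

$$
\Gamma_\mu(t)=\int_0^tD^\mu(s)\,ds,\qquad \sigma_\mu=\sup_{t\le T}|\Gamma_\mu(t)|.
$$

**Lemma III.2** *Let $a:[0,T]\to\mathbb R^r$ be a right-continuous step function with finitely many jumps, and let $\dot x=G(a-x)$ with $x(0)=\varsigma_0$. Put $z=\binom{a-x}{1}$, and let $V<\infty$ be the sum of the supremum norm and the total variation of $z$ on $[0,T]$. Then*

$$
\sup_{t\le T}|\varsigma^\mu(t)-x(t)|\le e^{LT}\big[\rho_\mu+(\sigma_\mu+L\mu)V\big], \tag{6}
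$$

*where $\rho_\mu=\sup_{t\le T}\big|\int_0^tA^\mu(\alpha^\mu-a)\,ds\big|$.*

**Proof.** Let $t\le T$ and $u=\mu\lfloor t/\mu\rfloor$. Summing (2) and subtracting the integral equation for $x$ gives

$$
\varsigma^\mu(t)-x(u)=\int_0^uA^\mu(\alpha^\mu-a)\,ds+\int_0^uD^\mu z\,ds-\int_0^uA^\mu(\varsigma^\mu-x)\,ds.
$$

Integration by parts bounds the middle term:

$$
\Big|\int_0^uD^\mu z\,ds\Big|=\Big|\Gamma_\mu(u)z(u)-\int_{(0,u]}\Gamma_\mu\,dz\Big|\le\sigma_\mu V.
$$

Also $|x(t)-x(u)|\le L\mu V$, since $|\dot x|\le LV$. Thus $f=|\varsigma^\mu-x|$ satisfies

$$
f(t)\le\rho_\mu+(\sigma_\mu+L\mu)V+L\int_0^tf(s)\,ds,
$$

and Gronwall's inequality gives (6). $\square$

**Lemma III.3** *Under (A2), the sums $S_n=\sum_{j<n}D_j$ satisfy*

$$
E\max_{n\le N}|S_n|^2\le CN,\qquad N\ge1. \tag{7}
$$

*Consequently, almost surely, $\sigma_\mu\to0$ as $\mu\to0$ for every $T$.*

**Proof.** By (3), the martingale $M_n=E_nS_N$, $0\le n\le N$, stays within $K$ of $S_n$. Hence $|M_0|\le K$, and the increments of $M$ are bounded by $L+2K$. Doob's inequality and orthogonality of the increments give

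$$
E\max_{n\le N}|M_n|^2\le4E|M_N|^2\le4K^2+4N(L+2K)^2,
$$

which proves (7). It follows that $\sum_k4^{-k}\max_{n\le2^k}|S_n|^2$ has finite mean, so its terms tend to zero a.s. By monotonicity, $\max_{n\le N}|S_n|=o(N)$ a.s. Finally, $\Gamma_\mu$ interpolates the values $\mu S_n$ linearly, so $\sigma_\mu\le\mu\max_{n\le\lceil T/\mu\rceil}|S_n|$. $\square$

**Completion of the Proof of Theorem III.1.** The assertion concerns laws, so we may construct the chains in any way that keeps them independent of the signals. Let $\{Y_k\}$ be a chain with transition matrix $R$ and initial law $p_0$. Let $\eta_1,\eta_2,\dots$ be i.i.d. exponential variables with mean one. Take these two sequences and the signals mutually independent. With $h=-\log(1-q\mu)$, define

$$
\tau_k=\sum_{j=1}^k\frac{\eta_j}{q},\qquad
\tau_k^\mu=\mu\sum_{j=1}^k\Big\lceil\frac{\eta_j}{h}\Big\rceil,\qquad k\ge0.
$$

Set $\alpha=Y_k$ on $[\tau_k,\tau_{k+1})$ and $\alpha^\mu=Y_k$ on $[\tau^\mu_k,\tau^\mu_{k+1})$.

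These processes have the required laws. The $\tau_k$ form a Poisson process of rate $q$, so $\alpha$ has generator $q(R-I)=Q$. Since $P(\lceil\eta_j/h\rceil>n)=(1-q\mu)^n$, the integers $\tau_k^\mu/\mu$, $k\ge1$, are the success times of independent trials with success probability $q\mu$. By (4), $\alpha_n=\alpha^\mu(n\mu)$ is a chain with transition matrix $I+\mu Q$.

Now fix a sample point outside a null set. Since $\mu/h=1/q+O(\mu)$, we have $\tau_k^\mu=\tau_k+O(\mu)$ for each $k$. Since also $\tau_k\to\infty$, the paths $\alpha^\mu$ and $\alpha$ agree on $[0,T]$ outside a set of length $O(\mu)$.

Apply Lemma III.2 with $a=\alpha$, so that $x=\varsigma$. Then $V$ does not depend on $\mu$, $\rho_\mu=O(\mu)$, and $\sigma_\mu\to0$ by Lemma III.3. Hence $\varsigma^\mu\to\varsigma$ uniformly on every bounded interval.

Finally, let $\lambda_\mu$ be the piecewise linear map taking each $\tau_k^\mu$ to $\tau_k$. It tends to the identity uniformly on bounded intervals, and $\alpha^\mu=\alpha\circ\lambda_\mu$. As $\varsigma$ is continuous, $\varsigma^\mu-\varsigma\circ\lambda_\mu\to0$ uniformly on bounded intervals as well. Thus the pair converges almost surely in the Skorohod topology, and therefore weakly. $\square$

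**Remark III.4** By (7), $E\sigma_\mu^2\le C\mu$. In the above construction, (6) therefore shows that $\sup_{t\le T}|\varsigma^\mu(t)-\varsigma(t)|=O(\sqrt\mu)$ in probability.

The proof of Theorem III.1 also covers $\varepsilon/\mu\to c\in(0,\infty)$, with limit generator $cQ$. Take $h=-\log(1-q\varepsilon)$ and divide $\tau_k$ by $c$. The $O(\mu)$ terms then become $o(1)$.

### 3.2. Slowly-Varying Markov Chain: $\varepsilon\ll\mu$

The other two regimes require only a different choice of $a$ in Lemma III.2.

**Theorem III.5** *Assume (A1) and (A2), and let $\mu\to0$ with $\varepsilon/\mu\to0$. Let $\dot x=G(\alpha_0-x)$ with $x(0)=\varsigma_0$. Then $\sup_{t\le T}|\varsigma^\mu(t)-x(t)|\to0$ in probability for every $T$.*

**Proof.** Take $a\equiv\alpha_0$, so that $V\le C$. We have $\rho_\mu=0$ unless the chain moves in its first $\lfloor T/\mu\rfloor$ steps, an event of probability at most $qT\varepsilon/\mu$. Apply (6) and Lemma III.3. $\square$

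**Remark III.6** This limit is in general random. Theorem III.5 of [12] has $E\alpha_0$ in place of $\alpha_0$, and that replacement is not valid. For example, if $r=1$ and $G=1$, then $x(t)$ has variance $(1-e^{-t})^2\operatorname{Var}\alpha_0$. The drifts in Theorems III.5 and III.8 of [12] are also printed with the opposite sign.

### 3.3. Fast-Varying Markov Chain: $\mu\ll\varepsilon$

In [12] this case is treated for $\varepsilon=\mu^\gamma$ with $1/2<\gamma<1$. That restriction is unnecessary.

**Theorem III.7** *Assume (A1) and (A2), with $Q$ irreducible and $\nu$ its stationary distribution. Let $\mu\to0$ with $\mu/\varepsilon\to0$. Put $\bar\alpha=\sum_i\nu_ia_i$, and let $\dot x=G(\bar\alpha-x)$ with $x(0)=\varsigma_0$. Then $\sup_{t\le T}|\varsigma^\mu(t)-x(t)|\to0$ in probability for every $T$.*

**Proof.** Take $a\equiv\bar\alpha$. By (6) and Lemma III.3, it suffices to show that $\rho_\mu\to0$ in probability.

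The matrix $R$ is irreducible with positive diagonal, so $|R^k-\mathbf 1\nu|\le C\theta^k$ for some $\theta\in(0,1)$. The binomial expansion of (4) gives $|(P^\varepsilon)^n-\mathbf 1\nu|\le C(1-\kappa\varepsilon)^n$, where $\kappa=q(1-\theta)$. By the Markov property,

$$
|E(\alpha_j-\bar\alpha)(\alpha_k-\bar\alpha)'|\le C(1-\kappa\varepsilon)^{|j-k|}.
$$

Let $J_\mu(t)=\int_0^tA^\mu(\alpha^\mu-\bar\alpha)\,ds$. The $A_n$ are bounded and independent of the chain, so for $t\le T$,

$$
E|J_\mu(t)|^2\le C\mu^2\sum_{0\le j,k\le T/\mu}(1-\kappa\varepsilon)^{|j-k|}\le C\mu/\varepsilon\to0.
$$

The functions $J_\mu$ have a common nonrandom Lipschitz constant. Convergence at the points of an arbitrarily fine finite grid therefore gives $\rho_\mu\to0$ in probability. $\square$

## IV. Mean Squares Order Estimates

Let $\zeta_n=\varsigma_n-\alpha_n$. Following a standard practice in averaging theory [11], we restart the finite-time comparison on successive intervals.

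**Theorem IV.1** *Assume (A1) and (A2), and suppose that $-G$ is Hurwitz. There are constants $C$ and $\mu_0>0$, independent of $\varepsilon$, such that for $\mu\le\mu_0$,*

$$
\limsup_{n\to\infty}E|\zeta_n|^2\le C\big(\mu+\min\{1,\varepsilon/\mu\}\big). \tag{8}
$$

**Proof.** Choose $T_0>0$ with $|e^{-Gt}|\le1/4$ for $t\ge T_0$. Put $N=\lceil T_0/\mu\rceil$ and $T=N\mu\le T_0+1$. Apply Lemma III.2 to the algorithm restarted at step $n$, with $a\equiv\alpha_n$. Then $x(t)-\alpha_n=e^{-Gt}\zeta_n$, so $V\le C(1+|\zeta_n|)$.

Let $B$ be the event that the chain moves between steps $n$ and $n+N$. Then $P(B)\le C\min\{1,\varepsilon/\mu\}$, and both $\rho_\mu$ and $|\alpha_{n+N}-\alpha_n|$ are at most $C1_B$. Hence (6) gives

$$
|\zeta_{n+N}|\le\tfrac14|\zeta_n|+C(\sigma_\mu+\mu)(1+|\zeta_n|)+C1_B,
$$

where $\sigma_\mu$ is now formed from $D_n,\dots,D_{n+N-1}$. The proof of (7), carried out conditionally on $\mathcal F_n$, gives $E_n\sigma_\mu^2\le C\mu$. Since $\zeta_n$ is a bounded $\mathcal F_n$-measurable variable, taking $L^2$ norms yields

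$$
\|\zeta_{n+N}\|_2\le\big(\tfrac14+C\sqrt\mu\big)\|\zeta_n\|_2+C\big(\mu+\min\{1,\varepsilon/\mu\}\big)^{1/2}.
$$

For small $\mu$, the coefficient of $\|\zeta_n\|_2$ is at most $1/2$. Iterating along each residue class modulo $N$ proves (8). $\square$

**Remark IV.2** The order in (8) cannot be improved. Take $r=1$, $\varphi_n=1$, independent symmetric signs $e_n$, $\mathcal M=\{-1,1\}$, and $q_{12}=q_{21}=1$. Then (A2) holds with $G=1$. The moments $c_n=E\varsigma_n\alpha_n$ and $v_n=E\varsigma_n^2$ obey

$$
c_{n+1}=(1-2\varepsilon)\big((1-\mu)c_n+\mu\big),\qquad
v_{n+1}=(1-\mu)^2v_n+2\mu(1-\mu)c_n+2\mu^2.
$$

Since $E\zeta_n^2=v_n-2c_n+1$, solving for the limits gives

$$
\lim_{n\to\infty}E\zeta_n^2=\frac1{2-\mu}\Big(\mu+\frac{4\varepsilon}{\mu+2\varepsilon(1-\mu)}\Big),
$$

which has the order of the right side of (8).

For $\varepsilon=\mu\to0$, this quantity tends to $2/3$. Thus the bound $O(\mu+\varepsilon+\varepsilon^2/\mu)$ of [12, Theorem IV.1] does not hold, with stability read as in Remark II.1. The proof there takes $\sum_{j\ge0}|(P^\varepsilon)^{j+1}-(P^\varepsilon)^j|$ to be $O(\varepsilon)$, whereas this sum is at least $|\mathbf 1\nu-I|$. The switching ODE limit is unaffected.

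## V. Further Remarks

The mixing condition enters Theorem III.1 only through the law of large numbers. The proof therefore also applies to stationary ergodic signals that are independent of the chain and possibly unbounded, provided $A_0$ and $b_0$ are integrable, $EA_0=G$, and $Eb_0=0$.

Indeed, by Birkhoff's ergodic theorem, almost surely $\sigma_\mu\to0$ and $F_\mu(t)=\int_0^t|A^\mu|\,ds\to tE|A_0|$ uniformly on bounded intervals. Lemma III.2 holds with $e^{F_\mu(T)}$ in place of $e^{LT}$ and $|G|\mu$ in place of $L\mu$. If $\tau_m>T$, then for small $\mu$,

$$
\rho_\mu\le C\sum_{k\le m}|F_\mu(\tau_k^\mu)-F_\mu(\tau_k)|\to0.
$$

The rest of the proof is unchanged. This covers the Gaussian signals used in the simulations of [12]. The asymptotic distributions of scaled errors considered in [12, Section V] are not treated here.

## REFERENCES

1. J. A. Bucklew, T. G. Kurtz, and W. A. Sethares, Weak convergence and local stability properties of fixed step size recursive algorithms, *IEEE Trans. Inform. Theory*, 39 (1993), 966–978.
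2. H. N. Chau, C. Kumar, M. Rásonyi, and S. Sabanis, On fixed gain recursive estimators with discontinuity in the parameters, *ESAIM Probab. Stat.*, 23 (2019), 217–244.
3. J. Emme and P. Hubert, Limit laws for random matrix products, arXiv:1712.03698, 2017.
4. S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, New York, 1986.
5. M. I. Gordin, The central limit theorem for stationary processes, *Soviet Math. Dokl.*, 10 (1969), 1174–1176.
6. A. Hashemi, G. Yin, and L. Y. Wang, Sign-error adaptive filtering algorithms for Markovian parameters, arXiv:1212.5185, 2012.
7. A. Jensen, Markoff chains as an aid in the study of Markoff processes, *Skand. Aktuarietidskr.*, 36 (1953), 87–91.
8. H. J. Kushner and A. Shwartz, Weak convergence and asymptotic properties of adaptive filters with constant gains, *IEEE Trans. Inform. Theory*, 30 (1984), 177–182.
9. M. G. Riedler, Almost sure convergence of numerical approximations for piecewise deterministic Markov processes, arXiv:1112.1190, 2011.
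10. W. A. Sethares, I. M. Y. Mareels, B. D. O. Anderson, C. R. Johnson, and R. R. Bitmead, Excitation conditions for signed regressor least mean squares adaptation, *IEEE Trans. Circuits Syst.*, 35 (1988), 613–624.
11. V. Solo and X. Kong, *Adaptive Signal Processing Algorithms: Stability and Performance*, Prentice-Hall, Englewood Cliffs, NJ, 1995.
12. G. G. Yin, A. Hashemi, and L. Y. Wang, Sign-regressor adaptive filtering algorithms for Markovian parameters, *Asian J. Control*.
13. G. Yin and V. Krishnamurthy, Least mean square algorithms with Markov regime-switching limit, *IEEE Trans. Automat. Control*, 50 (2005), 577–593.
14. G. Yin, V. Krishnamurthy, and C. Ion, Regime switching stochastic approximation algorithms with application to adaptive discrete stochastic optimization, *SIAM J. Optim.*, 14 (2004), 1187–1215.
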